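\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Real-Time Scheduling of Uninterruptible Loads with Lossless Storage: The Exact Capacity Needed to Track a Fluid Schedule under Arbitrary Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a site that serves uninterruptible, constant-power loads with hard deadlines from the grid, a renewable source, and a lossless battery. Joint storage management and load scheduling becomes convex if fractions of a load may start at different times. We determine how much additional storage lets whole loads follow every such fluid schedule in real time, without forecasts and with the same energy purchase in every slot. For unrestricted deadlines the answer is exact: it is the sum, over the distinct load durations, of the largest load energy of that duration. For energies up to $W$ and durations up to $\Lambda$ slots, this equals $\Lambda W$. The matching lower bound uses exponentially long delays, but a polynomial lower bound remains for polynomial delays, even with randomization. In contrast, if all loads have the same maximum delay, a simple deterministic algorithm needs only $O(W\log^3 2\Lambda)$. More generally, a polylogarithmic multiple of $W$ suffices in the worst case if and only if the permitted nesting depth of the scheduling windows is polylogarithmic in $\Lambda$. These upper bounds do not depend on the number of loads or the time horizon. They assume that the added storage can be filled or emptied within one slot, and they do not count battery wear.
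\end{abstract}

\section{Introduction}
A consumer can absorb fluctuations in prices and renewable supply by storing energy or by postponing demand. Many loads, however, can be postponed but not paused or throttled. Li and Dong \cite{LiDong} brought such loads into real-time storage management. They gave each task its own intensity, duration and maximum delay, allowed arbitrary inputs, and used Lyapunov optimization \cite{Neely} to design a controller in which scheduling and storage decisions are made separately.

Individual tasks make the problem combinatorial. It becomes convex if a task can be divided into fractions with different start times, which we call a \emph{fluid} schedule. Since the site has a battery anyway, one may plan with the fluid model and let a reserved part of the battery absorb the difference between the plan and the real tasks. This would separate task scheduling from energy management for every controller and every tariff. We ask how large the reserve must be when the plan is revealed one slot at a time.

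Worst-case guarantees for storage control with continuous energy decisions are given in \cite{Chau,Lechowicz,Asgari}. Causal tracking by loads with adjustable rates is studied in \cite{Madjidian}, and the cost of causality in resource procurement in \cite{Causality}. For uninterruptible loads, \cite{LiuWong} gives competitive algorithms without storage. With a battery and a perfect forecast, feasibility is NP-hard \cite{Bredereck}. The closest viewpoint to ours is that of \cite{Fagnon}, which treats the battery as a resource augmentation for non-preemptive tasks. That work is offline, and its tasks have no time windows.

Following a fluid allocation with indivisible items is a classical problem in fair queueing \cite{Parekh,Bennett} and in chairman assignment \cite{Tijdeman,LiuReis}. With $m$ participants, the optimal deterministic online error is logarithmic in $m$ for the chairman problem and linear in $m$ for the carpool problem \cite{Coppersmith}; see also \cite{Ajtai}. These results do not answer our question. A battery sees only the total consumption, so one load may replace another, and a load that is passed over can still be started later. On the other hand, each start commits future consumption, and deadlines force starts.

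We prove the following results for loads of energy at most $W$ and duration at most $\Lambda$.
\begin{enumerate}
\item For unrestricted deadlines, the minimum reserve is exactly one largest load for each distinct duration (Theorem~\ref{thm:exact}). Pooling different durations saves nothing in the worst case, however close they are. The lower bound also holds for controllers that curtail supply and make no attempt to track (Corollary~\ref{cor:control}).
\item If at most $\kappa$ scheduling windows are nested inside one another, a reserve of $O(\kappa W\log^3 2\Lambda)$ suffices (Theorem~\ref{thm:tree}), and one of order $W\min\{\Lambda,\sqrt\kappa\}$ is necessary (Corollary~\ref{cor:depth}). A common maximum delay, as in the simulations of \cite{LiDong}, gives $\kappa=1$.
\item The exact lower bound uses exponentially long delays. With a horizon of only $O(\Lambda^4)$ slots, every randomized algorithm can still be forced to an expected error of $\Omega(W\Lambda^{1/16})$ (Theorem~\ref{thm:random}).
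\end{enumerate}
The battery is lossless, as in \cite{LiDong}. Unlike that paper, we omit wear costs, allow free curtailment, and do not require the delay of a load to be fixed on arrival. We minimize the capacity of the reserve, and allow it to be filled or emptied in one slot.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:form} reduces the control problem to tracking. Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:perf} states their performance and the lower bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\emph{Notations}: $1\{\cdot\}$ is an indicator, $u^+=\max\{u,0\}$, and a tilde marks a quantity of the fluid schedule. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{System Model}\label{sec:model}
\subsection{Load Scheduling}
Time is divided into slots $t=0,\ldots,T_o-1$, and any finite number of loads may arrive in a slot. Load $j$ arrives in slot $r_j$. It then reveals its intensity $\rho_j>0$ (energy per slot), its duration $\lambda_j\in\{1,\ldots,\Lambda\}$, and its maximum delay $d_j^{\max}$. Its energy is $W_j=\rho_j\lambda_j\le W$. It must be started in a slot $s_j$ of its \emph{window}
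\begin{equation}\label{eq:window}
r_j\le s_j\le \ell_j\triangleq r_j+d_j^{\max}.
\end{equation}
We call $\ell_j$ the deadline and assume $\ell_j+\lambda_j\le T_o$. A load that has arrived but not started is \emph{waiting}. The delay of load $j$ is $d_j=s_j-r_j$, and $\overline{d_w}$ is the average delay over all loads. The demand in slot $t$ is
\begin{equation}
L_t=\sum_j\rho_j1\{s_j\le t<s_j+\lambda_j\}.
\end{equation}

Load $j$ is \emph{nested} in load $i$ if $r_i<r_j$ and $\ell_j<\ell_i$. The \emph{nesting depth} is the largest number of loads in a sequence in which each is nested in the previous one. It is at most the number of distinct values of $d_j^{\max}$.

\subsection{Energy Sources and Storage}
In slot $t$ the site observes a price $P_t$ and a renewable supply $S_t$. It buys $E_t$ and uses $U_t$ of the supply, where
\begin{equation}\label{eq:sources}
0\le E_t\le E_{\max},\qquad 0\le U_t\le S_t.
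\end{equation}
The battery level $B_t$ obeys the capacity and rate limits
\begin{equation}\label{eq:battery}
0\le B_t\le B_{\max},\quad -D_{\max}\le B_{t+1}-B_t\le R_{\max}.
\end{equation}

\subsection{Supply and Demand Balance}
Conservation of energy gives
\begin{equation}\label{eq:balance}
B_{t+1}=B_t+E_t+U_t-L_t.
\end{equation}
All inputs are arbitrary. A policy is \emph{real-time} if its decisions in slot $t$ depend only on what has been observed through slot $t$, including any side information.

\section{Joint Storage Management and Load Scheduling: Problem Formulation}\label{sec:form}
For a convex non-decreasing delay cost $C_d$ and a weight $\alpha\ge0$, the joint problem is
\begin{align*}
\textbf{P1:}\quad\min\ &\frac1{T_o}\sum_tP_tE_t+\alpha C_d(\overline{d_w})\\
\text{s.t.}\ &\eqref{eq:window}\text{--}\eqref{eq:balance}.
\end{align*}

\subsection{Problem Relaxation}
A \emph{fluid schedule} starts a fraction $x_{j,s}\ge0$ of load $j$ in each slot $s$ of its window, with $\sum_sx_{j,s}=1$. Each fraction runs for the full duration. Its demand and delays are
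\[
\tilde L_t=\sum_j\rho_j\!\!\sum_{t-\lambda_j<s\le t}\!\!x_{j,s},\qquad
\tilde d_j=\sum_s(s-r_j)x_{j,s}.
\]
Substituting these into \textbf{P1} gives a convex problem \textbf{P2}.

\subsection{Problem Transformation}
A \emph{tracking rule} observes, in slot $t$, the new loads and the fractions $x_{j,t}$. It then chooses which waiting loads to start, and it must satisfy \eqref{eq:window}. Its input thus consists of loads together with a fluid schedule. Its error is
\begin{equation}
e_t=\sum_{\tau<t}(L_\tau-\tilde L_\tau).
\end{equation}
The rule \emph{tracks with capacity $b$} on a class of inputs if there is a closed interval $I$ of length $b$ such that $e_t\in I$ for all inputs in the class and all $t$. The interval is fixed in advance, just as the initial charge of a battery is. It contains $e_0=0$.

\begin{proposition}\label{prop:transfer}
Suppose a rule tracks every fluid schedule of a class of loads with capacity $b$. Then every feasible real-time policy for \textbf{P2} on that class yields one for \textbf{P1} with the same $E_t$, $U_t$ and $B_{T_o}-B_0$, once $B_{\max}$, $R_{\max}$ and $D_{\max}$ are each increased by $b$ and $B_0$ is increased by $\max I$.
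\end{proposition}
\begin{IEEEproof}
Simulate the fluid policy, copy $E_t$ and $U_t$, and let the rule start the loads. Then $B_t=\tilde B_t+\max I-e_t$. The added term lies in $[0,b]$, so it changes by at most $b$ per slot. Also, $e_{T_o}=0$.
\end{IEEEproof}

\section{Joint Storage Management and Load Scheduling: Real-Time Algorithms}\label{sec:alg}
\subsection{Virtual Queues}
The \emph{lead} of load $j$ at the end of slot $t$ is
\[
z_j(t)=\rho_j\Big(1\{s_j\le t\}-\sum_{s\le t}x_{j,s}\Big).
\]
It is nonnegative once the load has started. For a set $v$ of durations, define the virtual queue $Z_v=\sum_{j:\lambda_j\in v}z_j$. Within a slot, the queues are updated first for the fluid decisions and then after each start.

By the end of slot $t$, load $j$ has consumed $\rho_j\sum_{a=0}^{\lambda_j-1}1\{s_j\le t-a\}$. Hence
\begin{equation}\label{eq:error}
e_{t+1}=\sum_{\lambda}\sum_{a=0}^{\lambda-1}Z_{\{\lambda\}}(t-a)
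=\sum_{a=0}^{\Lambda-1}Z_{\{\lambda:\lambda>a\}}(t-a).
\end{equation}
Summing the leads over time gives
\begin{equation}\label{eq:delay}
\sum_t\sum_jz_j(t)=\sum_j\rho_j(\tilde d_j-d_j).
\end{equation}

\subsection{Real-Time Algorithms}
Algorithm~\ref{alg:edf} applies the earliest-deadline rule to each duration separately. Its analysis is the familiar argument that a packet system follows a fluid one to within one packet, cf.\ \cite{Parekh}. Our contribution for this algorithm is the proof that its capacity cannot be improved.

\begin{algorithm}[t]
\caption{Tracking with Arbitrary Windows}\label{alg:edf}
In slot $t$, for each duration $\lambda$:
\begin{enumerate}
\item Start all waiting loads of duration $\lambda$ with deadline $t$.
\item While $Z_{\{\lambda\}}<0$, start a waiting load of duration $\lambda$ with the earliest deadline.
\end{enumerate}
\end{algorithm}

Now suppose that the nesting depth is one and $\rho_j\le\rho$ for all $j$. Number the loads by arrival, breaking ties by deadline. Then both $r_j$ and $\ell_j$ are non-decreasing in $j$. Let $h=\lceil\log_2\Lambda\rceil$, and form the complete binary tree with leaves $1,\ldots,2^h$. We identify a node with the set of durations below it, and say that it contains the loads of these durations. Node $v$ is \emph{full} if
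\begin{equation}\label{eq:full}
Z_v\ge(h+1)\rho.
\end{equation}
A waiting load is \emph{eligible} if no full node contains it.

\begin{algorithm}[t]
\caption{Tracking without Nested Windows}\label{alg:tree}
In slot $t$:
\begin{enumerate}
\item Record the arrivals and the fractions $x_{j,t}$.
\item While an eligible load exists, start the one with the smallest number and update the queues.
\end{enumerate}
\end{algorithm}

\subsection{Discussions}
\emph{1)} Neither algorithm uses prices, supply or statistics. Algorithm~\ref{alg:tree} needs $O(\log2\Lambda)$ tree operations per arrival, start, or nonzero fraction, if each node stores the first waiting load that is not blocked within its subtree.

\emph{2)} A tree of service counters also appears in hierarchical fair queueing \cite{Bennett}. Here the counters only block loads, and no step of Algorithm~\ref{alg:tree} enforces a deadline. That all deadlines are met follows from the choice of threshold in \eqref{eq:full}.

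\emph{3)} Averaging a randomized real-time policy for \textbf{P1} over its random choices gives a real-time policy for \textbf{P2}. By Proposition~\ref{prop:transfer}, a deterministic policy with the reserve can therefore buy, in every slot, exactly the expected purchase of any randomized policy without it.

\section{Performance Analysis}\label{sec:perf}
\subsection{Exact Capacity for Arbitrary Windows}
Let $\mathcal D\subseteq\{1,\ldots,\Lambda\}$ be the set of permitted durations, and let $\hat W_\lambda>0$ be the largest permitted energy of a load of duration $\lambda$. Define
\begin{equation}
b^\star=\sum_{\lambda\in\mathcal D}\hat W_\lambda .
\end{equation}

\begin{theorem}\label{thm:exact}
Consider all inputs made of permitted loads, with unrestricted windows and horizon.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:edf} meets all deadlines and keeps $0\le e_t\le b^\star$.
\item[(b)] No rule tracks with capacity $b<b^\star$. This includes randomized rules that must succeed with probability one. It holds even if at most one load arrives per slot and the fluid schedule uses only the first half of each window.
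\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:edf} and~\ref{app:exact}.
\end{IEEEproof}

\emph{Remark}: Loads of energy $W$ and a single duration need a reserve of $W$. If they come in $K$ nearly equal durations, they need $KW$. Replacing a long load by a shorter one of equal energy costs little at the time, but it leaves less intensity available for a later burst. With any capacity below $b^\star$, such losses can be made to accumulate.

The lower bound is not a consequence of insisting on tracking.

\begin{corollary}\label{cor:control}
For the inputs of Theorem~\ref{thm:exact}, let $E_{\max}=0$ and $S_t=\tilde L_t$, and announce the fractions $x_{j,t}$ in slot $t$. Then \textbf{P2} is feasible in real time without a battery. No deterministic real-time policy for \textbf{P1} is feasible on all these inputs if $B_{\max}<b^\star$, whatever the initial charge and rate limits.
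\end{corollary}
\begin{IEEEproof}
The first statement is immediate. For the second, fix $b\in(B_{\max},b^\star)$ and apply the construction of Appendix~\ref{app:exact} with $I=[B_0-b,B_0]$. We have $B_t=B_0-e_t-c_t$, where $c_t\ge0$ is the energy curtailed before slot $t$. Feasibility excludes $e_t>B_0$. So $e_t<B_0-b$ for some $t$, which gives $c_t>b-B_{\max}$. When all loads have finished, the error is zero and the battery has lost more than $b-B_{\max}$. Repeating this a bounded number of times makes its level negative.
\end{IEEEproof}

\subsection{Windows with Bounded Nesting Depth}
\begin{theorem}\label{thm:tree}
\begin{enumerate}
\item[(a)] If the nesting depth is one and $\rho_j\le\rho$ for all $j$, then Algorithm~\ref{alg:tree} meets all deadlines, and
\[
|e_t|\le(h+1)(h+2)\rho\Lambda,\quad \sum_j\rho_jd_j\le\sum_j\rho_j\tilde d_j.
\]
\item[(b)] For nesting depth at most $\kappa$ and any $\epsilon\in(0,1]$, a deterministic rule tracks with capacity $O(\epsilon^{-1}\kappa W\log^32\Lambda)$. Its average delay is at most $1+\epsilon$ times that of the fluid schedule.
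\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

The gain over Algorithm~\ref{alg:edf} is asymptotic. With few distinct durations, Theorem~\ref{thm:exact}(a) gives the smaller bound.

Let $b(\Lambda,\kappa)$ be the infimum of the capacities with which a deterministic rule tracks all inputs having energies at most $W$, durations at most $\Lambda$, and nesting depth at most $\kappa$.

\begin{corollary}\label{cor:depth}
We have $b(\Lambda,\infty)=\Lambda W$, and
\begin{align*}
b(\Lambda,\kappa)&\ge\tfrac12W\min\{\lfloor\Lambda/2\rfloor,\lfloor\sqrt\kappa/4\rfloor\},\\
b(\Lambda,\kappa)&\le W\min\{\Lambda,\,O(\kappa\log^32\Lambda)\}.
\end{align*}
Thus $b(\Lambda,\kappa)/W$ is polylogarithmic in $\Lambda$ if and only if $\kappa$ is.
\end{corollary}
\begin{IEEEproof}
Only the lower bound for finite $\kappa$ remains to be shown. Let $n\ge1$ be the minimum in that bound. In Appendix~\ref{app:exact}, take $\mathcal D=\{n+1,\ldots,2n\}$, $\hat W_\lambda=W$ and $b=nW/2$. Then \eqref{eq:deltaH} gives $\delta=W/(16n^2)$, and the nesting depth is at most $H\le16n^2\le\kappa$.
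\end{IEEEproof}

\emph{Remark}: Suppose that all $d_j^{\max}\le d$, where $d\ge1$, and that the rule may delay load $j$ by up to $(1+\gamma)d_j^{\max}$ for some $\gamma\in(0,1]$. Round each positive $d_j^{\max}$ up to a power of $1+\gamma$ and take the integer part. This leaves $O(\gamma^{-1}\log2d)$ distinct values, so capacity $O(\gamma^{-1}W\log2d\,\log^32\Lambda)$ suffices for arbitrary windows. The dependence on $d$ cannot be dropped, by the last clause of Theorem~\ref{thm:exact}(b).

\subsection{Short Horizons and Randomized Rules}
The inputs in Theorem~\ref{thm:exact}(b) have exponentially long windows, and a randomized rule might fail on them only rarely. The next result shows that restricting the horizon to a polynomial length and allowing randomization do not restore a polylogarithmic bound.

\begin{theorem}\label{thm:random}
There is a constant $c>0$ with the following property. For every sufficiently large perfect square $n$ and every randomized tracking rule, there is an input, fixed in advance, such that
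\[
\max_t\E|e_t|\ge c\,Wn^{1/16}.
\]
All its loads have energy $W$ and durations in $(2n,3n]$, and $T_o=O(n^4)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
A finite lossless reserve lets uninterruptible loads follow any real-time fluid plan with unchanged purchases. For unrestricted deadlines, its minimum capacity is exactly one largest load per distinct duration. Without nested windows, a polylogarithmic number of loads suffices. We have not closed the gap between $\sqrt\kappa$ and $\kappa$, determined whether the logarithms are necessary, or found the right exponent for polynomial horizons. The smallest power rating of the reserve and the effect of losses also remain open.

\appendices

\section{Proof of Theorem~\ref{thm:exact}(a)}\label{app:edf}
Consider the loads of one duration $\lambda$. Write $Z=Z_{\{\lambda\}}$ and $\hat\rho=\hat W_\lambda/\lambda$. If $Z<0$, some load is waiting. So the algorithm is well defined and $Z(t)\ge0$. Step 1 enforces the deadlines.

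Fix $t$. If every load started by the end of slot $t$ has deadline at most $t$, then the fluid schedule has also started these loads completely, and $Z(t)\le0$. Otherwise, let $j$ be the last load started by then with $\ell_j>t$, and let $t_0$ be its start slot. It was started in Step 2, so $Z<\hat\rho$ just afterwards, and no load with deadline at most $t$ was waiting. Every load started after $j$ and by the end of slot $t$ therefore has its whole window in $(t_0,t]$. The fluid schedule starts these loads completely in $(t_0,t]$. Hence $Z(t)<\hat\rho$.

Substituting $0\le Z_{\{\lambda\}}(t)\le\hat W_\lambda/\lambda$ into \eqref{eq:error} gives $0\le e_t\le b^\star$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}(b)}\label{app:exact}
Fix a deterministic rule and an interval $I\ni0$ of length $b=\beta b^\star$, where we may assume $0<\beta<1$. We construct an input on which $e_t$ leaves $I$. If this happens during the construction, the fluid schedule starts all remaining fractions and no more loads arrive. So we assume that it does not, and derive a contradiction.

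Let $\lambda_-=\min\mathcal D$ and $\lambda_+=\max\mathcal D$, and put
\begin{equation}\label{eq:deltaH}
\delta=\frac{(1-\beta)\min_\lambda\hat W_\lambda}{2\lambda_+^2},\qquad
H=\Big\lfloor\frac{2b}{\lambda_-\delta}\Big\rfloor+1.
\end{equation}
Step 1 is a planar balancing game, inspired by the zonotope bound of B\'ar\'any \cite{Barany}. In such a game each decision is final. Our rule can change its mind by starting a waiting load later, and Step 2 uses deadlines to remove that advantage.

\emph{1) One move.} Divide $I$ into consecutive closed intervals $I_\lambda$ of length $\beta\hat W_\lambda$, with $\lambda\in\mathcal D$ increasing from left to right. Let $\phi$ be the continuous function on $I$ with $\phi(0)=0$ and slope $1/\lambda$ on $I_\lambda$. It is concave, its distinct slopes differ by at least $\lambda_+^{-2}$, and $|\phi|\le b/\lambda_-$.

For $y\in I$, take the least $\lambda$ with $y\in I_\lambda$, and let $m_\lambda$ be the midpoint of $I_\lambda$. The \emph{move at $y$} releases a load of duration $\lambda$ and energy $\hat W_\lambda$. The fluid schedule immediately starts the fraction
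\[
x=\tfrac12+(y-m_\lambda)/\hat W_\lambda\in(0,1).
\]
For $\sigma\in\{0,1\}$, the point $y'=y+(\sigma-x)\hat W_\lambda$ equals $m_\lambda\pm\hat W_\lambda/2$. It lies outside $I_\lambda$, at distance $(1-\beta)\hat W_\lambda/2$. If $y'\in I$, concavity gives
\begin{equation}\label{eq:gain}
(\sigma-x)\frac{\hat W_\lambda}{\lambda}=\frac{y'-y}{\lambda}\ge\phi(y')-\phi(y)+\delta .
\end{equation}

\emph{2) The input.} We keep a stack of loads, indexed $1,\ldots,k$ from the bottom. Let $x_i$ be the fraction of load $i$ started on arrival. Let $\sigma_i$ indicate whether the rule has started it so far, and put
\[
y_i=\sum_{p\le i}(\sigma_p-x_p)W_p,\qquad y_0=0.
\]
A stack load is \emph{valid} if the rule has started no load below it since its arrival. A slot is \emph{quiet} if neither the rule nor the fluid schedule has started anything in the preceding $\lambda_+$ slots. Put $w=1+(H+1)\lambda_+$ and $\Delta_i=10^{H-i+1}w$.

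Begin in slot $0$ with an empty stack. Perform the applicable action below, wait for the next quiet slot, and repeat.
\begin{itemize}
\item \emph{Pop.} If the top load is invalid, start its remaining fraction in the fluid schedule. Wait until its deadline has passed, and remove it from the stack.
\item \emph{Push.} If all stack loads are valid and $k<H$, make the move at $y_k$. Give the new load maximum delay $\Delta_{k+1}$ and put it on the stack.
\item \emph{Finish.} If all stack loads are valid and $k=H$, start all their remaining fractions in the fluid schedule, and stop.
\end{itemize}
A start that invalidates one load invalidates all loads above it, so these cases are exhaustive. At each action, both schedules have finished everything that they have started, including all removed loads. Thus $y_k=e_t\in I$, and the move is defined.

\emph{3) Timing.} The rule has at most $H$ stack loads to start, so each wait for a quiet slot takes at most $w$ slots.

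At most two loads are ever pushed directly on a given load. Indeed, such a load becomes invalid only when the given load or a lower one starts. The former happens at most once. The latter invalidates the given load, which then receives no further push.

Consequently, a load at height $i$ reaches its own Pop, or the Finish, within
\[
w+2(\Delta_{i+1}+w)\le\Delta_i/2
\]
slots of its arrival. So the fluid schedule is feasible and uses only the first half of each window. There are fewer than $2^H$ pushes, and the bottom load is always valid. The construction therefore ends with Finish. Two windows intersect only if their loads are on the stack together, so the nesting depth is at most $H$.

\emph{4) The contradiction.} Let Finish occur in slot $t$. All stack loads are valid, so each $y_{i-1}$ still has the value that it had when load $i$ was pushed. Hence $y_0,\ldots,y_H\in I$, and \eqref{eq:gain} applies to each pair $(y_{i-1},y_i)$. Summing gives
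\[
\sum_{i=1}^H(\sigma_i-x_i)\rho_i\ge\phi(y_H)+H\delta>b/\lambda_-.
\]
In each of the $\lambda_-$ slots beginning with $t$, the fluid demand is $\sum_i(1-x_i)\rho_i$. The demand of the rule is at most $\sum_i(1-\sigma_i)\rho_i$. Thus $e_{t+\lambda_-}-e_t<-b$, which is impossible within $I$.

Finally, the construction has bounded length, and the rule has finitely many choices in each slot. So it produces only finitely many inputs over all rules. If a randomized rule succeeded on each with probability one, some fixed outcome of its random choices would succeed on all of them. We have just excluded this. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
Scale so that $\rho=1$. Fix a number $J$. Call the loads $j\le J$ \emph{early} and the others \emph{late}, and split $Z_v=Z_v^{\rm e}+Z_v^{\rm l}$ accordingly. Leaves have height $0$.

\begin{lemma}\label{lem:late}
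As long as a node $v$ of height $k$ contains an early load that has not started, $Z_v^{\rm l}\le k$.
\end{lemma}
\begin{IEEEproof}
The quantity $Z_v^{\rm l}$ is initially zero, and it increases only when a late load $i$ in $v$ starts. Consider the moment just before such a start. All early loads have arrived, so $v$ contains a waiting early load. No waiting early load is eligible, since otherwise $i$ would not be chosen.

If $k=0$, this is impossible, because waiting loads in the same leaf are either all eligible or all ineligible.

Let $k\ge1$, and assume the lemma for smaller heights. Since $i$ is eligible, neither $v$ nor any ancestor of $v$ is full. So each waiting early load in $v$ lies in a full proper descendant of $v$. Take the maximal full descendants that contain a waiting early load. They are disjoint, and there is at least one. By induction, each such node $u$ satisfies
\[
Z_u^{\rm e}\ge(h+1)-(k-1)>0.
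\]
All other early loads in $v$ have started and have nonnegative leads. Hence $Z_v^{\rm e}\ge h-k+2$. Since $Z_v<h+1$, we obtain $Z_v^{\rm l}<k-1$. Starting $i$ adds at most one.
\end{IEEEproof}

\emph{Deadlines.} Suppose load $J$ is still waiting at the end of slot $\ell_J$. Then it lies in a full node $v$, and Lemma~\ref{lem:late} gives $Z_v^{\rm e}\ge1$. But all early loads have deadlines at most $\ell_J$, so the fluid schedule has started them completely. Their leads are nonpositive, a contradiction.

\emph{Delay.} At the end of a slot, the maximal full nodes contain all waiting loads and have positive queues. All loads outside these nodes have nonnegative leads. So the root queue is nonnegative, and \eqref{eq:delay} gives the delay inequality.

\emph{Error.} A queue increases only when its node is not full, so $Z_v\le h+2$ always. For $1\le a<2^h$, each of the sets $\{1,\ldots,a\}$ and $\{a+1,\ldots,2^h\}$ is a disjoint union of at most $h$ nodes. Each therefore has queue at most $h(h+2)$. At the end of a slot their sum is nonnegative, so each is also at least $-h(h+2)$. For $a=0$ we use the root queue, which lies in $[0,h+2]$. Now \eqref{eq:error} proves (a).

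\emph{Part (b).} The \emph{level} of a load is the length of the longest nested sequence in which it is innermost. The level is known on arrival and is at most $\kappa$. Loads of equal level are not nested in one another.

Let $\hat\rho_i=W(1+\epsilon)^{-i}$ for $i\ge0$. Divide each level into classes according to $\rho_j\in(\hat\rho_{i+1},\hat\rho_i]$. The durations in class $i$ are at most $\Lambda_i=\min\{\Lambda,\lfloor(1+\epsilon)^{i+1}\rfloor\}$. Run Algorithm~\ref{alg:tree} separately on each class of each level. By (a),
\[
|e_t|\le\kappa(h+1)(h+2)\sum_i\hat\rho_i\Lambda_i,
\]
and
\[
\sum_i\hat\rho_i\Lambda_i\le W\sum_i\min\{2,\Lambda(1+\epsilon)^{-i}\}
=O(\epsilon^{-1}W\log2\Lambda).
\]
Intensities within a class differ by a factor of at most $1+\epsilon$. So (a) gives $\sum d_j\le(1+\epsilon)\sum\tilde d_j$ in each class, and hence overall. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
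We use Khintchine's inequality \cite{Szarek}: for independent uniform signs $\varepsilon_i$ and real $a_i$, $\E|\sum_i\varepsilon_ia_i|\ge\|a\|_2/\sqrt2$. Step 2 adapts the carpool strategy of grouping participants with similar balances \cite{Ajtai}. Step 3 uses the ``unbalancing lights'' argument \cite{AlonSpencer}.

Set $W=1$, $n=m^2$, $\Lambda=3n$, $N=n^3$, $w=6\Lambda$ and $T_o=(2N+4)w$. Suppose that $\E|e_t|\le C=cn^{1/16}$ for all $t$ and all inputs of the stated form. Take $n$ large, so that in particular $C\ge1$. Our choices will depend only on the distribution of the rule's past decisions, so the resulting input is deterministic.

In this appendix leads are measured in energy: the lead of load $j$ is $1\{s_j\le t\}-\sum_{\tau\le t}x_{j,\tau}$. Let $y(t)$ be the total lead. If the fluid schedule starts nothing in $(t-\Lambda,t+\Lambda]$, then $e_{t+1}\le y(t)\le e_{t+\Lambda+1}$. For such $t$,
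\begin{equation}\label{eq:inspect}
|\E y(t)|\le C,\qquad \E|y(t)|\le2C.
\end{equation}

Loads arrive in batches of size $s=\lceil(216C)^2\rceil$. Batch $i\le N$ arrives in slot $iw$ and has deadline $(2N+3-i)w$. The fluid schedule starts half of each load on arrival. In slot $iw+3\Lambda$ it starts the other half of some selected loads of the batch. It starts all remaining halves at their deadlines, except as specified in Step 3.

Put $t_i=iw+4\Lambda$, and let $Y_i(t)$ be the expected total lead of batches $1,\ldots,i$. If $k$ batches have been released, then
\begin{equation}\label{eq:prefix}
|Y_i(t)|\le C\qquad(t_i\le t\le t_k).
\end{equation}
For the lower bound, $Y_i(t_i)\ge-C$ by \eqref{eq:inspect}, and these leads do not decrease afterwards. For the upper bound, causality lets us end the arrivals after batch $k$ and omit Step 3. In slot $(2N+2-i)w+\Lambda$, all later batches have passed their deadlines and have lead zero, while the leads of the first $i$ batches have not decreased. Apply \eqref{eq:inspect} in that slot.

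By \eqref{eq:prefix}, the rule starts at most $2C$ loads of the first $i$ batches during $(t_i,t_k]$, in expectation.

\emph{1) Each batch can be made biased.} Let $\sigma_j$ indicate that load $j$ of batch $i$ has started by slot $iw+\Lambda$. For a subset $T$ of the batch, put $\xi_T=\sum_{j\in T}(\sigma_j-\frac12)$, and write $\xi$ for the sum over the whole batch. In that slot, the older batches have total lead $y(t_{i-1})$ plus a nonnegative variable of mean at most $2C$. Hence $\E|\xi|\le6C$ by \eqref{eq:inspect}.

For a uniformly random $T$, we have $\xi_T=\xi/2+\frac12\sum_j\varepsilon_j(\sigma_j-\frac12)$. By Khintchine's inequality, some fixed $T$ therefore satisfies $\E\xi_T^+\ge\sqrt s/12-3C$. Select the loads outside this $T$, and let $\zeta\ge0$ be the number of selected loads still waiting at $t_i$. Each of these has lead $-1$, so
\[
y(t_i)\ge y(t_{i-1})+\xi_T-\zeta.
\]
It follows that $\E\zeta\ge\sqrt s/12-7C$. Later starts reduce this expectation by at most $2C$. Thus, at every $t_k\ge t_i$, the vector $g_i$ of expected leads in batch $i$ satisfies
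\begin{equation}\label{eq:bias}
\|g_i\|_1\ge\sqrt s/24,\qquad\text{and so}\qquad\|g_i\|_2\ge1/24.
\end{equation}

\emph{2) The biases accumulate.} Let $\mu_\lambda$ be the expected total lead of the loads of duration $\lambda$, and put $A=10^{-3}n/s^{3/2}$. For large $n$ we have $A\ge1$. Let $\psi(u)=u^2/2$ on $[-2A,2A]$, extended by its tangent lines, and let $\Psi=\sum_\lambda\psi(\mu_\lambda)$.

While $\|\mu\|_1<An/2$, perform the following round. More than $n/2$ durations have $|\mu_\lambda|\le A$. Sort them by $\mu_\lambda$ and form $\lfloor n/(2s)\rfloor$ consecutive blocks of size $s$. Discard every block on which $\mu_\lambda$ varies by more than $1/(100\sqrt s)$. At most $200A\sqrt s=n/(5s)$ blocks are discarded, so at least $n/(4s)$ remain. Release the remaining blocks as batches in sorted order, with one load per duration, using Step 1.

The round adds to $\mu$ the vectors $g_i$ of its batches, evaluated at the end of the round. They have disjoint supports and entries in $[-1,1]$. Starts of older loads add a further vector of $\ell_1$ norm at most $2C$. Since $\psi$ is $2A$-Lipschitz, $\Psi$ increases by at least
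\[
\sum_i\Big(\langle\mu,g_i\rangle+\tfrac12\|g_i\|_2^2\Big)-4CA.
\]
Let $a_i$ be the least value of $\mu$ on block $i$, and let $G_i$ be the sum of the entries of $g_i$. Then $\langle\mu,g_i\rangle\ge a_iG_i-\|g_i\|_2/100$. The $a_i$ are monotone in $[-A,A]$, and the partial sums of the $G_i$ lie in $[-2C,2C]$ by \eqref{eq:prefix}. Summation by parts gives $\sum_ia_iG_i\ge-6CA$. By \eqref{eq:bias}, $\frac12\|g_i\|_2^2-\|g_i\|_2/100\ge1/2304$. So the increase is at least
\[
\frac{n}{9216s}-10CA\ge\frac{n}{20000s}.
\]
Before each round, $\Psi\le2A\|\mu\|_1<A^2n$. The process therefore stops after $k\le10^4A^2n+n\le N$ batches. In slot $t_k$,
\begin{equation}\label{eq:large}
\|\mu\|_1\ge An/2=\Omega(n^2/C^3),\qquad\sum_\lambda\mu_\lambda\ge-C.
\end{equation}

\emph{3) A burst exposes the bias.} Index the durations as $\lambda_{pq}=2n+m(p-1)+q$ for $1\le p,q\le m$, and write $\mu_{pq}$ accordingly. For a set $\mathcal Q$ of columns, let $R_p=\sum_{q\in\mathcal Q}\mu_{pq}$. If $\mathcal Q$ is uniformly random, Khintchine's inequality gives $\sum_p\E|R_p|\ge\|\mu\|_1/\sqrt{8m}$. Also, $\sum_p\E R_p\ge-C/2$. So we can fix $\mathcal Q$ with
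\begin{equation}\label{eq:rows}
\sum_pR_p^+\ge\|\mu\|_1/\sqrt{32m}-C/4.
\end{equation}
Let $\mathcal P=\{p:R_p>0\}$ and $\mathcal R=\{\lambda_{pq}:p\in\mathcal P,\ q\in\mathcal Q\}$.

Put $\tau=(k+1)w$. For each $\lambda=\lambda_{pq}\in\mathcal R$, the fluid schedule starts all remaining fractions of duration $\lambda$ in slot $\tau-q$. Let $f_\lambda$ be their sum. They end just before slot $\tau_p=\tau+2n+m(p-1)$. With $\nabla L_t=L_t-L_{t-1}$, define
\[
F(L)=\sum_{q\in\mathcal Q}\nabla L_{\tau-q}-\sum_{p\in\mathcal P}\nabla L_{\tau_p}.
\]
Then $F(\tilde L)=\sum_{\lambda\in\mathcal R}2f_\lambda/\lambda$.

A load of the rule contributes to $F(L)$ only if it starts in $(t_k,\tau+\Lambda]$. It contributes at most $2/\lambda$ if its duration $\lambda$ is in $\mathcal R$, and at most $1/\lambda\le1/(2n)$ otherwise. Let $\nu_\lambda$ be the expected number of such starts with duration $\lambda$. Only waiting loads can start, so $\nu_\lambda\le f_\lambda-\mu_\lambda$ for $\lambda\in\mathcal R$. Applying \eqref{eq:inspect} at $t_k$ and $\tau+\Lambda$ gives $\sum_\lambda\nu_\lambda\le\sum_{\lambda\in\mathcal R}f_\lambda+2C$. With $\omega_\lambda=2/\lambda-1/(2n)\ge1/(6n)$, we obtain
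\begin{align*}
\E F(L)&\le\frac1{2n}\sum_\lambda\nu_\lambda+\sum_{\lambda\in\mathcal R}\omega_\lambda\nu_\lambda\\
&\le F(\tilde L)+\frac Cn-\sum_{\lambda\in\mathcal R}\omega_\lambda\mu_\lambda .
\end{align*}
On the other hand, $\nabla(L-\tilde L)_t=e_{t+1}-2e_t+e_{t-1}$, so $|\E F(L)-F(\tilde L)|\le8mC$. Within a row, $\omega_\lambda$ varies by at most $1/(2mn)$. Combining these facts with \eqref{eq:rows} gives
\[
9mC\ge\sum_{\lambda\in\mathcal R}\omega_\lambda\mu_\lambda
\ge\frac1{6n}\Big(\frac{\|\mu\|_1}{\sqrt{32m}}-\frac C4\Big)-\frac{\|\mu\|_1}{2mn}.
\]
For large $n$ this yields $\|\mu\|_1=O(Cn^{7/4})$. With \eqref{eq:large}, we get $C^4=\Omega(n^{1/4})$, which is false if $c$ is small enough. \hfill$\blacksquare$

\end{document}
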